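# When Are Unit-Level and Weak Null Hypotheses Indistinguishable in Randomized Experiments?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment contrasts can vanish for every unit, or only on average. With two arms, the first hypothesis says much more about the data than the second. We show that this changes when the contrasts do not force any two arms to coincide. Near any null population with nondegenerate effect heterogeneity, the unit-level hypothesis then restricts the outcome distributions only through finitely many moment identities. The first identity is the weak null hypothesis. We characterize the contrasts for which the same holds in a fixed neighborhood of every constant-effect null population with log-concave outcomes. For a single effect in a $2^K$ design with $K\ge2$, and for the interaction in any two-way layout, there is no further identity. If units are sampled from that neighborhood, every valid test of the unit-level hypothesis is therefore valid for the weak hypothesis, at every sample size. Under density and moment conditions, we derive the local power envelope and attain it with finite-sample valid tests. For the characterized contrasts and smooth outcome densities with tail index $\gamma\in(1,2)$, the optimal rate for detecting a constant effect is $N^{1/\gamma-1}$. For $\gamma\le1$, small constant effects cannot be detected at any sample size.

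## 1. Introduction to Unit-Level Null Hypotheses in Experiments

### 1.1. Literature Review

Fisher (1935) tested whether a treatment affects any unit, while Neyman (1923) studied its average effect. With two arms, Fisher's hypothesis equates the two outcome distributions. It can be tested exactly, and rank tests detect shifts of order $N^{-1/2}$ even under heavy tails. Neyman's hypothesis constrains only the means.

Wu and Ding (2021) connected the two views for a general contrast matrix. Their studentized Fisher randomization test (FRT) is asymptotically valid for the weak null hypothesis and exact under an auxiliary sharp one. Zhao and Ding (2021) and Cohen and Fogarty (2022) extended this approach. Sudijono, Dobriban and Tchetgen Tchetgen (2026) obtained finite-sample weak-null validity for binary outcomes in balanced two-arm designs.

The auxiliary hypothesis fixes all contrasts, including those that are not being tested. For an interaction, it requires known and constant main effects. The direct counterpart of Fisher's hypothesis says only that the tested contrasts vanish for every unit. Such unit-level factorial effects appear in Dasgupta, Pillai and Rubin (2015). It is commonly held that interactions have no exact permutation test (Anderson and ter Braak, 2003). We ask a more basic question: for a general contrast matrix, what does the unit-level hypothesis say about the data beyond the weak one?

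Two other literatures are close. *Joint mixability* asks whether variables with given marginals can have a constant sum (Wang and Wang, 2016). Puccetti, Wang and Wang (2013) treated identical marginals with densities bounded below, and Puccetti et al. (2019) treated Cauchy marginals. In tomography, moment conditions determine whether finitely many functions are projections of one signed function (Falconer, 1979; Petersen, Smith and Solmon, 1979). Our Lemma A1 is a bounded version of that fact. We also need positivity, several simultaneous constraints, and unbounded outcomes.

### 1.2. Our Contributions

Our main results concern contrasts that do not force two arms to coincide.

First, we identify the local testable content of the unit-level hypothesis. Near populations with nondegenerate heterogeneity, it is a weak null hypothesis for finitely many powers of the outcome (Theorem 1). Near constant effects with log-concave outcomes, this holds if and only if a geometric condition is met (Theorem 2). We thus determine exactly which contrast matrices make the unit-level and weak hypotheses indistinguishable there (Corollary 1). These results are not asymptotic.

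Second, we find the local power envelope of all valid tests and show that it is attained, under density and moment conditions (Theorems 3 and 4). For a single factorial effect, the one-sided studentized statistic is optimal even when the outcomes are far from normal. Ranks and robust scores cannot improve on it.

Third, under the geometric condition, we find the detection boundary for heavy-tailed outcomes (Theorem 5).

### 1.3. Organization and Notation

Section 2 sets up the problem. Sections 3 and 4 treat testable content and power. Section 5 gives special cases, Section 6 treats heavy tails, and Section 7 lists limitations. All proofs are in the supplementary material.

Write $1_J$ for the vector of ones, $e_j$ for the standard basis vectors, and $*$ for the entrywise product. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$, with $\alpha\in(0,1)$ fixed.

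## 2. Framework

### 2.1. Completely Randomized Experiments

Unit $i$ has potential outcomes $Y_i=(Y_i(1),\ldots,Y_i(J))^{\mathsf T}$. These $N$ vectors are the rows of the Science Table. The assignment $W$ is uniform over allocations with $N_j\geq 1$ units in arm $j$, and we observe $W$ and the $Y_i(W_i)$. Put $\pi_j=N_j/N$. All asymptotic statements use the following assumption.

**Assumption 1.** $\pi_j\to p_j\in(0,1)$ for every $j$.

Let $C\in\mathbb R^{m\times J}$ have rank $m\ge1$, with $C1_J=0$. The weak null hypothesis says that $C$ annihilates the vector of mean outcomes. The *unit-level* null hypothesis is
$$
H_{0\mathrm U}:\quad CY_i=0\quad\text{for }i=1,\ldots,N .
$$
It says that every row lies in $L=\ker C$. A nonzero right side can be removed by shifting the outcomes.

A possibly randomized test $\phi$ is *valid* if it rejects with probability at most $\alpha$ for every Science Table satisfying $H_{0\mathrm U}$.

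Call $C$ *separating* if its row space contains no vector $e_j-e_k$ with $j\ne k$. For such $C$, exact tests are useless.

**Proposition 1.** Let $C$ be separating. If a test rejects with probability exactly $\alpha$ for every Science Table satisfying $H_{0\mathrm U}$, then it does so for every Science Table.

This covers any FRT or conditional FRT that becomes exact under $H_{0\mathrm U}$ when ties are broken at random. We therefore study all valid tests.

### 2.2. Compatible Populations

Validity concerns fixed tables, but we evaluate power by sampling the table. A *population* is a tuple $F=(F_1,\ldots,F_J)$ of distributions on $\mathbb R$. Draw the rows independently from any law with these marginals. Given $W$, the observed outcomes are independent with laws $F_{W_i}$. Hence the rejection probability $\beta(\phi,F)$ depends on the marginals alone.

Call $F$ *compatible* if it is the tuple of marginals of a probability measure on $L$.

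**Proposition 2.** If $F$ is compatible, then $\beta(\phi,F)\le\alpha$ for every valid test and every $N$. Otherwise, some sequence of valid tests has $\beta(\phi_N,F)\to1$.

The compatible populations are thus exactly those that cannot be told apart from $H_{0\mathrm U}$.

## 3. The Testable Content of the Unit-Level Hypothesis

### 3.1. Moment Identities

Let $L_r$ be the span of entrywise products of $r$ vectors in $L$, and let $L_0$ be the span of $1_J$. By polarization, $L_r$ is spanned by the powers $(u_1^r,\ldots,u_J^r)$ with $u\in L$. These spaces increase with $r$, because $1_J\in L$.

If $C$ is separating, then for $j\ne k$ there is a vector
$$
v^{jk}\in L\quad\text{with}\quad v^{jk}_j=1,\quad v^{jk}_k=0. \tag{1}
$$
The product of these vectors over $k\neq j$ is $e_j$, so $L_{J-1}=\mathbb R^J$. Define the *degree* $d$ of $C$ as the largest $r$ with $L_r\ne\mathbb R^J$. Then $1\le d\le J-2$.

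Let $C_r$ have full row rank and kernel $L_r$, with $C_1=C$. A compatible population with finite $d$-th moments satisfies
$$
C_r\left(\int y^r\,dF_1,\ldots,\int y^r\,dF_J\right)^{\mathsf T}=0,\qquad r=1,\ldots,d. \tag{2}
$$
The case $r=1$ is the weak null hypothesis for the population. The whole system is the multiple-outcome weak null hypothesis of Wu and Ding (2021, Section 5.2), applied to $(Y,Y^2,\ldots,Y^d)$.

Locally, there are no other restrictions. Call a tuple of functions $g=(g_1,\ldots,g_J)$ *neutral* if each $g_j$ integrates to zero and the signed measures $g_j(y)\,dy$ satisfy (2). Let $\lambda$ be Lebesgue measure on $L$.

**Theorem 1.** Let $C$ be separating. Let $F$ be the marginals of a law $Q$ on $L$, with $Q\ge w\lambda$ on a convex open set $U\subset L$ for some $w>0$. Let $I_j$ be a compact interval in $\{u_j:u\in U\}$. Then there is $\varepsilon>0$ with the following property.

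If $g$ is neutral, $g_j$ vanishes outside $I_j$, and $|g_j|\le\varepsilon$, then $(F_j+g_j\,dy)_{j=1}^J$ is a compatible population. If $F$ has finite $d$-th moments, neutrality is also necessary.

### 3.2. Populations Near Constant Effects

Under constant effects, the rows lie on a line, so their law has no density on $L$. What matters is whether the same marginals can arise from heterogeneous effects.

Call $C$ *spherical* if some correlation matrix has column space exactly $L$. A log-concave density $f$, a vector $\mu\in L$ and a number $\varepsilon>0$ define the neighborhood of populations whose densities satisfy
$$
|f_j(y+\mu_j)-f(y)|\le\varepsilon f(y)\quad\text{for all }y\text{ and }j. \tag{3}
$$
Within it, the arms may differ in variance and in shape.

**Theorem 2.** Let $C$ be separating.

(i) If $C$ is spherical, there is $\varepsilon>0$, depending only on $C$, such that for every log-concave $f$ and every $\mu\in L$, a population satisfying (3) is compatible if and only if it satisfies (2).

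(ii) If $C$ is not spherical, every neighborhood (3) contains an incompatible population satisfying (2).

This answers the question in the title near constant effects, for every contrast matrix.

**Corollary 1.** Suppose $C$ is spherical and $L_2=\mathbb R^J$, and take $\varepsilon$ from Theorem 2. Then $\beta(\phi,F)\le\alpha$ for every valid test $\phi$, all arm sizes, and every population $F$ that satisfies (3) and the weak null hypothesis.

For any other contrast matrix, every neighborhood (3) contains a population that satisfies the weak null hypothesis but is rejected with probability tending to one by some valid tests.

**Example 1.** In a $2^2$ design, let $Y_i(j)=B_i+T_i(j)$, where $B_i$ is standard logistic and independent of $T_i$. Suppose $|T_i(j)|\le\log(1+\varepsilon)$ and the interaction has mean zero. Then (3) holds, and Section 5 shows that Corollary 1 applies. Every unit may have a nonzero interaction, yet no valid test detects this with any amount of data.

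## 4. Optimal Tests

### 4.1. The Power Envelope

In this section $C$ is separating.

**Assumption 2.** The population $F$ has finite $2d$-th moments, and one of the following holds.

(a) It consists of the marginals of a density on $L$ that is positive and continuous on a convex open set, and zero elsewhere.

(b) The matrix $C$ is spherical, and $f_j(y)=f(y-\mu_j)$ with $\mu\in L$. The density $f$ is positive and continuous on an open interval, and zero elsewhere.

Consider local alternatives $F_N$ whose densities satisfy
$$
N^{1/2}\big(f_{N,j}^{1/2}-f_j^{1/2}\big)\to\tfrac12h_jf_j^{1/2}\quad\text{in }L^2(dy). \tag{4}
$$
Let $\Psi_j(y)\in\mathbb R^q$ stack the vectors $y^rC_re_j$ for $r=1,\ldots,d$. Then
$$
\sum_j\Psi_j(u_j)=0\quad\text{for all }u\in L. \tag{5}
$$
Define
$$
\theta=\sum_j\int\Psi_jh_j\,dF_j,\qquad
\Gamma=\sum_jp_j^{-1}\operatorname{Cov}_{F_j}(\Psi_j),\qquad
\Delta=(\theta^{\mathsf T}\Gamma^{-1}\theta)^{1/2}.
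$$
The matrix $\Gamma$ is invertible because the $F_j$ have densities and the $C_r$ have full row rank.

**Theorem 3.** Under Assumptions 1 and 2, every sequence of valid tests satisfies, along (4),
$$
\limsup_{N\to\infty}\beta(\phi_N,F_N)\le\Phi(\Delta-z_\alpha).
$$

Take $d=1$ and case (b), where $f$ has variance $\sigma^2$ and finite Fisher information $\mathcal I$. Adding constant effects $\delta/N^{1/2}$ gives $h_j=-\delta_jf_j'/f_j$ and $\theta=C\delta$. With $P=\operatorname{diag}(p_1,\ldots,p_J)$,
$$
\Delta^2=\sigma^{-2}(C\delta)^{\mathsf T}(CP^{-1}C^{\mathsf T})^{-1}C\delta .
$$
In the location model, efficient scores achieve this expression with $\mathcal I$ in place of $\sigma^{-2}$. For Laplace outcomes, that halves the required sample size. With two arms, rank tests realize this gain while remaining exact for Fisher's hypothesis. Here, every test that realizes any part of the gain is invalid.

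### 4.2. Valid Tests That Attain the Envelope

Let $\hat m_j$ and $\hat\Sigma_j$ be the sample mean and covariance of $\Psi_j$ in arm $j$. Put
$$
\hat\Gamma=\sum_j\hat\Sigma_j/\pi_j,\qquad \hat S=N^{1/2}\hat\Gamma^{-1/2}\sum_j\hat m_j .
$$
Then $|\hat S|^2$ is the statistic $X^2$ of Wu and Ding (2021) for (2). We consider two versions of the Wald test.

- The *quadratic* version uses $\rho(s)=|s|$.
- The *one-sided* version replaces each $\Psi_j$ by $a^{\mathsf T}\Psi_j$, for a fixed $a\ne0$, and uses $\rho(s)=s$.

Each rejects when $\rho(\hat S)>r_\alpha$. Here $r_\alpha$ is the upper $\alpha$ quantile of $\rho(\xi)$, and $\xi$ is standard normal of the matching dimension.

We build valid counterparts by tracking a Gaussian rejection probability with a nonnegative supermartingale. This idea comes from game-theoretic probability (Shafer and Vovk, 2001; Koning and van Meer, 2026). Martinez-Taboada and Ramdas (2026) use it for bounded means. To allow unbounded outcomes, we use the truncation
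$$
\kappa(x)=\min\{\max(x,0),\,(1-\pi_*)^{-1}\},\qquad \pi_*=\min_j\pi_j,
$$
a weighted form of the dual functions of Embrechts and Puccetti (2006). Put $\omega=1/\log N$ and
$$
H(s,\tau)=\mathbb P\left\{\rho\big(s+(1+\omega-\tau)^{1/2}\xi\big)>(1+\omega)^{1/2}r_{\alpha(1-\omega)}\right\}.
$$

**T-1.** Let $n=N-\lceil N^{2/3}\rceil$. Draw arms $V_1,\ldots,V_n$ independently with probabilities $\pi_j$. For each $t$, pick an unused unit at random from arm $V_t$, and call its outcome $y_t$.

**T-2.** Use the first $\lceil N^{1/2}\rceil$ pairs as a pilot. Compute $\tilde\Gamma$ like $\hat\Gamma$, from the pilot covariances. Subtract from the pilot means their average over arms, giving $\tilde m_j$ with $\sum_j\tilde m_j=0$. Renumber the other pairs $1,\ldots,n'$, and set
$$
Z_t=(n'\tilde\Gamma)^{-1/2}\{\Psi_{V_t}(y_t)-\tilde m_{V_t}\}/\pi_{V_t},\qquad S_t=Z_1+\cdots+Z_t .
$$

**T-3.** Set $M_0=\alpha$ and, with zero absorbing,
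$$
M_t=M_{t-1}\,\kappa\!\left(1+\frac{\nabla_sH(S_{t-1},(t-1)/n')^{\mathsf T}Z_t}{M_{t-1}}\right).
$$

**T-4.** Reject if $M_{n'}\ge1$. Do not reject if some step is impossible, for example because an arm runs out of units.

**Theorem 4.** Both versions of this test are valid for every $N$, with no assumptions on the outcomes.

Suppose Assumption 1 holds, and $F$ has densities, has finite $4d$-th moments, and satisfies (2). Then, under $F$ and along (4), each version agrees with its Wald test with probability tending to one. The one-sided version has limiting power
$$
\Phi\big\{a^{\mathsf T}\theta/(a^{\mathsf T}\Gamma a)^{1/2}-z_\alpha\big\}.
$$

For $\theta\neq0$, the choice $a=\Gamma^{-1}\theta$ attains the bound in Theorem 3. When $q=1$, a single test attains it for all $\theta>0$ and all populations that meet the conditions of both theorems.

## 5. Special Cases

**Proposition 3.** (i) If $C^{\mathsf T}(CC^{\mathsf T})^{-1}C$ has constant diagonal, then $C$ is spherical.

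(ii) A single contrast with at least three nonzero coefficients has $L_2=\mathbb R^J$. It is spherical if and only if it has at least two coefficients of each sign.

### 5.1. $2^K$ Factorial Designs

The $\pm1$ vectors defining the factorial effects, together with $1_J$, form a group under $*$. Let the rows of $C$ be any $m$ effects. Then $C$ is spherical by Proposition 3(i), and $L$ is spanned by the set $\mathcal B$ of the other group elements.

If $m<J/2$, then $g*\mathcal B$ meets $\mathcal B$ for every group element $g$. Hence $L_2=\mathbb R^J$, and the first part of Corollary 1 applies. This covers any single effect when $K\ge2$, and all main effects jointly when $K\ge3$.

The hypothesis that all interactions vanish has degree $K-1$. Its identities say that the $r$-th moments have no interactions of order above $r$.

### 5.2. Two-Way Layouts

Let both factors have at least two levels. The interaction hypothesis and each main-effect hypothesis satisfy Proposition 3(i) by symmetry. For the interaction, $L$ contains the row and column indicators, whose products give every $e_j$. For the row main effect, $L$ contains the column indicators and the differences of two cells in one row. Their products again give every $e_j$. So the first part of Corollary 1 applies to all three hypotheses.

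### 5.3. Three-Arm Trials

The contrast $Y_i(1)+Y_i(2)-2Y_i(3)$ has degree one but is not spherical. Theorem 1 applies near heterogeneous populations. Near constant effects, a further restriction is visible: the variance in arm 3 cannot exceed the average of the other two.

### 5.4. Hypotheses That Merge Arms

If $e_j-e_k$ is in the row space of $C$, compatibility requires $F_j=F_k$. Given this, we may delete arm $k$ and project $L$ onto the other coordinates. Repeating the step leaves either no constraint, as in one-way analysis of variance, or a separating one, to which Theorems 1 and 2 apply.

## 6. Extension to Heavy-Tailed Outcomes

Let $f$ be a continuously differentiable density such that, for some $b_0,b_1,\gamma>0$,
$$
f(y)\ge b_0(1+|y|)^{-1-\gamma},\qquad |f'(y)|\le b_1(1+|y|)^{-2-\gamma}. \tag{6}
$$
Student's $t_\gamma$ density is an example. Let $F^\mu$ have densities $f(y-\mu_j)$. It arises when $Y_i=B_i1_J+\mu$, so that every unit has the same contrast $C\mu$.

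**Theorem 5.** Let $C$ be separating and spherical, and let (6) hold. There are constants $\delta_0,A>0$, depending on $C$ and $f$, with the following properties.

(i) If $\gamma\le1$ and $|C\mu|\le\delta_0$, then $F^\mu$ is compatible. No valid test has power above $\alpha$, for any $N$.

(ii) If $\gamma>1$, every valid test has $\beta(\phi,F^\mu)\le\alpha+AN|C\mu|^{\gamma/(\gamma-1)}$.

(iii) If $1<\gamma<2$ and Assumption 1 holds, some valid tests have power tending to one along every bounded sequence $\mu_N$ with $N^{1-1/\gamma}|C\mu_N|\to\infty$.

The arm medians still estimate $C\mu$ at rate $N^{-1/2}$. The obstacle is that heterogeneity in the untested contrasts can reproduce the shift. For one factorial effect and standard Cauchy outcomes, part (i) already follows from Puccetti et al. (2019). They show that $J$ standard Cauchy variables can sum to a constant $c$ exactly when $|c|\le J\log(J-1)/\pi$.

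## 7. Discussion

For the usual factorial hypotheses covered in Section 5, requiring the effects to vanish unit by unit adds no testable restriction near constant effects. This gives studentized means a justification that does not depend on an interest in average effects.

The equivalence is local. Far from constant effects, inequalities appear. For instance, a single contrast $c$ requires $|c_j|\sigma_j\le\sum_{k\ne j}|c_k|\sigma_k$ for the standard deviations. We have not computed $\varepsilon$ in Theorem 2, nor the envelope at constant effects for nonspherical contrasts. Our power statements average over sampled Science Tables and use no covariates. The tests of Theorem 4 are randomized and serve to show that the envelope is sharp; we have not studied their small-sample power.

## References

Anderson, M. J. and ter Braak, C. J. F. (2003). Permutation tests for multi-factorial analysis of variance. *J. Stat. Comput. Simul.* 73, 85–113.

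Cohen, P. L. and Fogarty, C. B. (2022). Gaussian prepivoting for finite population causal inference. *JRSS B* 84, 295–320.

Dasgupta, T., Pillai, N. S. and Rubin, D. B. (2015). Causal inference from $2^K$ factorial designs by using potential outcomes. *JRSS B* 77, 727–753.

Embrechts, P. and Puccetti, G. (2006). Bounds for functions of dependent risks. *Finance Stoch.* 10, 341–352.

Falconer, K. J. (1979). Consistency conditions for a finite set of projections of a function. *Math. Proc. Cambridge Philos. Soc.* 85, 61–68.

Fisher, R. A. (1935). *The Design of Experiments*. Oliver and Boyd.

Koning, N. W. and van Meer, S. (2026). Anytime validity is free: inducing sequential tests. arXiv:2501.03982.

Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in *Statist. Sci.* 5 (1990), 465–472.

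Petersen, B. E., Smith, K. T. and Solmon, D. C. (1979). Sums of plane waves, and the range of the Radon transform. *Math. Ann.* 243, 153–161.

Puccetti, G., Rigo, P., Wang, B. and Wang, R. (2019). Centers of probability measures without the mean. *J. Theoret. Probab.* 32, 1482–1501.

Puccetti, G., Wang, B. and Wang, R. (2013). Complete mixability and asymptotic equivalence of worst-possible VaR and ES estimates. *Insurance Math. Econom.* 53, 821–828.

Shafer, G. and Vovk, V. (2001). *Probability and Finance: It's Only a Game!* Wiley.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). On the validity of Fisher randomization tests under the weak null. arXiv:2611.24821.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, B. and Wang, R. (2016). Joint mixability. *Math. Oper. Res.* 41, 808–826.

Wu, J. and Ding, P. (2021). Randomization tests for weak null hypotheses in randomized experiments. *JASA* 116, 1898–1913.

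Zhao, A. and Ding, P. (2021). Covariate-adjusted Fisher randomization tests for the average treatment effect. *J. Econometrics* 225, 278–294.

---

# Supplementary Material

The letter $A$ denotes a constant that may change from line to line.

Compatibility, neutrality and (2) are preserved by a common affine change of the outcome scale. They are also preserved by shifting arm $j$ by $\mu_j$, for $\mu\in L$. For neutrality and (2), this follows from the binomial theorem and $L_r*L_s\subset L_{r+s}$.

*Placing $k\geq0$ on the diagonal* means taking the image of $k(y)\,dy$ under $y\mapsto y1_J$. This is a measure on $L$ whose marginal densities all equal $k$.

For a bounded interval $I$, let $P_Ig$ vanish outside $I$, be a polynomial of degree at most $d$ on $I$, and have the same moments of orders $0,\ldots,d$ as $g$. Rescaling $I$ to $[0,1]$ shows that, for any $y_0\in I$,
$$
\|P_Ig\|_\infty\le A\max_{0\le r\le d}|I|^{-r-1}\left|\int(y-y_0)^rg(y)\,dy\right|, \tag{A1}
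$$
where $A$ depends only on $d$. We apply $P_I$ to tuples entry by entry.

## A1. Lemmas

**Lemma A1.** Let $C$ be separating, let $U\subset L$ be convex and open, and let $I_j\subset\{u_j:u\in U\}$ be compact intervals. Every bounded neutral $g$, with $g_j$ vanishing outside $I_j$, is the tuple of marginals of a function $\nu$ with compact support in $U$. Moreover, $\|\nu\|_\infty\le A\max_j\|g_j\|_\infty$, with $A$ independent of $g$.

*Proof.* Fix a closed ball $B\subset U$. Enlarge each $I_j$, within the projection of $U$, to contain the projection of $B$.

We first remove the low moments. Map a bounded function $\nu_0$ on $B$ to the array $\int u_j^r\nu_0\,d\lambda$, with $j\le J$ and $0\le r\le J-2$. The range lies in $\prod_rL_r$. If $(c^r)_r$ is orthogonal to the range, the polynomial $\sum_{r,j}c^r_ju_j^r$ vanishes on $B$, hence on $L$. Its homogeneous parts then vanish, so $c^r\perp L_r$. The range is therefore all of $\prod_rL_r$.

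The moments of $g$ lie in this space, since $L_r=\mathbb R^J$ for $r>d$. A fixed linear right inverse gives $\nu_0$ with these moments. Both $\nu_0$ and its marginals are bounded by $A\max_j\|g_j\|_\infty$. After subtracting those marginals, we may assume that all moments of $g_j$ of orders $0,\ldots,J-2$ vanish.

Fix $j$ and put
$$
G(y)=\int_{-\infty}^y\frac{(y-s)^{J-2}}{(J-2)!}\,g_j(s)\,ds .
$$
Then $G$ vanishes outside $I_j$ and $G^{(J-1)}=g_j$. Its weak derivatives up to that order are bounded by $A\|g_j\|_\infty$.

By convexity, there is an affine map $\ell:\mathbb R\to L$ with $\ell(y)_j=y$ and $\ell(I_j)\subset U$. Write $u\in L$ as $\ell(y)+z$ with $z_j=0$. Choose a smooth function $b(z)$ with small support, normalized so that $R(u)=G(y)b(z)$ has $j$-th marginal $G$ and compact support in $U$. With the vectors in (1), define
$$
\nu_j=\Big(\prod_{k\ne j}\partial_{v^{jk}}\Big)R .
$$
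This involves $J-1$ derivatives, so $\|\nu_j\|_\infty\le A\|g_j\|_\infty$. For smooth $\varphi$, integration by parts gives
$$
\int\varphi(u_l)\,\nu_j\,d\lambda=(-1)^{J-1}\prod_{k\ne j}v^{jk}_l\int\varphi^{(J-1)}(u_l)\,R\,d\lambda .
$$
This is zero for $l\ne j$ and equals $\int\varphi g_j$ for $l=j$. Take $\nu=\nu_0+\sum_j\nu_j$. ∎

For an interval $I$, let $I^\eta$ extend it by $\eta|I|$ on each side.

**Lemma A2.** Let $C$ be separating and spherical, and let $\eta>0$. There is $\varepsilon_0=\varepsilon_0(C,\eta)>0$ with the following property. Let $I$ be a compact interval and $w>0$. If $g$ is neutral, vanishes outside $I$, and has $|g_j|\le\varepsilon_0w$, then the functions $w1_{I^\eta}+g_j$ are the marginal densities of a nonnegative measure on $L$.

*Proof.* By scaling, take $I=[0,1]$ and $w=1$. Let $\Sigma$ be a correlation matrix with column space $L$. Let $Z$ be uniform on the open unit ball of $L$, and let $E$ be the image of that ball under $\Sigma^{1/2}$.

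Each $\Sigma^{1/2}e_j$ is a unit vector in $L$. By rotational invariance, the coordinates of $\Sigma^{1/2}Z$ therefore share one distribution on $[-1,1]$.

Let $T$ be uniform on $[0,1]$ and independent of $Z$. The law $Q$ of $T1_J+\eta\Sigma^{1/2}Z$ has a common marginal density $k\le1_{I^\eta}$. Its density at $u\in L$ is proportional to the length of $\{t\in[0,1]:u-t1_J\in\eta E\}$.

Put $U=\{y1_J:0<y<1\}+(\eta/2)E$. If $u\in y1_J+(\eta/2)E$, the set above contains every $t\in[0,1]$ with $(y-t)1_J\in(\eta/2)E$. So the density of $Q$ is bounded below on $U$. Each projection of $U$ contains $[0,1]$.

Take $\nu$ from Lemma A1. For small $\varepsilon_0$, the measure $Q+\nu\lambda$ is nonnegative. Add to it $1_{I^\eta}-k$, placed on the diagonal. ∎

**Lemma A3.** If $C$ is not spherical, there is a nonzero $b\in L_2$ with $b^{\mathsf T}1_J=0$ and $\sum_jb_ju_j^2\ge0$ for all $u\in L$.

*Proof.* Taking the diagonal maps the symmetric matrices with column space in $L$ linearly onto $L_2$. Those that are positive definite on $L$ map to an open convex cone in $L_2$, which by hypothesis omits $1_J$. Separation gives a nonzero $b\in L_2$ that is nonnegative on this cone, with $b^{\mathsf T}1_J\le0$. Passing to the limit $uu^{\mathsf T}$ gives $\sum_jb_ju_j^2\ge0$. The case $u=1_J$ gives $b^{\mathsf T}1_J=0$. ∎

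The *ideal experiment* draws a uniformly random sequence of $n$ distinct units. Independently, it assigns them independent arms $V_t$ with probabilities $\pi_j$, and records the outcomes $y_t$.

**Lemma A4.** (i) For any Science Table, a test based on the pairs from T-1, which does not reject when an arm runs out, rejects no more often than in the ideal experiment.

(ii) If $\sum_j\pi_jx_j=0$, then $\sum_j\pi_j\kappa(1+x_j)\le1$.

*Proof.* (i) Fix $V_1,\ldots,V_n$ such that no arm runs out. The law of the selected sequence is invariant under relabeling the units, so it is uniform. The two experiments thus have the same conditional law for every such $V$.

(ii) If all $x_j\ge-1$, use $\kappa(1+x_j)\le1+x_j$. Otherwise one term is zero. The others have total weight at most $1-\pi_*$, and $\kappa\le(1-\pi_*)^{-1}$. ∎

Under Assumption 1, Chebyshev's inequality shows that an arm runs out with probability tending to zero.

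## A2. Proofs of the Main Theorems

*Proof of Theorem 1.* Take $\nu$ from Lemma A1 and $\varepsilon=w/A$. Then $Q+\nu\lambda$ is a probability measure on $L$ with the required marginals. For necessity, subtract the identities (2) for the two compatible populations. ∎

*Proof of Theorem 2.* We may take $\mu=0$.

**Part (i).** All moments are finite, so (2) is necessary. Assume (2). Then $g_j=f_j-f$ is neutral and $|g_j|\le\varepsilon f$. We split $g$ into pieces to which Lemma A2 applies. Constants depend only on $C$.

Let $F_0$ be the distribution function of $f$. Define $a_k$ by $1-F_0(a_k)=2^{-k-1}$ for $k\ge0$, and by $F_0(a_k)=2^{k-1}$ for $k\le0$. Put $I_k=[a_k,a_{k+1}]$.

The function $\zeta=f\circ F_0^{-1}$ is positive on $(0,1)$. It is concave, because its derivative is $(\log f)'\circ F_0^{-1}$. So $\zeta(t)/t$ is nonincreasing and $\zeta(t)/(1-t)$ is nondecreasing. Three facts follow.

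- The density $f$ varies by a factor of at most 2 on each $I_k$.
- Adjacent intervals have lengths within a factor of 8.
- For $k\ge0$, the length $|I_k|=\int_{F_0(I_k)}dt/\zeta(t)$ is nonincreasing in $k$.

Hence, for $k\ge0$ and $r\le d$,
$$
\int_{a_k}^\infty(y-a_k)^rf\,dy\le\sum_{l\ge0}2^{-k-l-2}\{(l+1)|I_k|\}^r\le A2^{-k}|I_k|^r .
$$
Let $P_k=P_{I_k}(g1_{[a_k,\infty)})$. By (A1), its entries are bounded by $A\varepsilon2^{-k}/|I_k|$, and so by $A\varepsilon f$ on $I_k$. The piece
$$
g^{(k)}=g1_{I_k}+P_{k+1}-P_k
$$
is supported in $I_k\cup I_{k+1}$, and its moments of orders $0,\ldots,d$ vanish. Almost everywhere, these pieces sum over $k\ge0$ to $g1_{[a_0,\infty)}-P_0$.

The mirror construction on the left gives pieces $g^{(k)}$ for $k\le-2$, summing to $g1_{(-\infty,a_0]}-P_0^-$. Here $P_0^-=P_{I_{-1}}(g1_{(-\infty,a_0]})$. Put $g^{(-1)}=P_0+P_0^-$, which has the same moments as $g$ up to order $d$.

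Thus $g=\sum_{k\in\mathbb Z}g^{(k)}$. Each piece is neutral, is supported in $I_k\cup I_{k+1}$, and has entries bounded by $A\varepsilon f$.

Take $\eta=1/72$. The interval $D_k=(I_k\cup I_{k+1})^\eta$ lies in $I_{k-1}\cup\cdots\cup I_{k+2}$. Let $w_k$ be one quarter of the minimum of $f$ on this union. Then $\sum_kw_k1_{D_k}\le f$ almost everywhere, and $|g_j^{(k)}|\le A\varepsilon w_k$.

For $\varepsilon\le\varepsilon_0/A$, Lemma A2 gives measures on $L$ with marginals $w_k1_{D_k}+g_j^{(k)}$. Sum them, and place $f-\sum_kw_k1_{D_k}$ on the diagonal. The result has marginals $f+g_j=f_j$.

**Part (ii).** Choose a compact interval in the interior of the support of $f$. Let $k$ be a polynomial on it, and zero elsewhere, with $\int y^rk\,dy=1(r=2)$ for $0\le r\le\max(d,2)$. Take $b$ from Lemma A3 and put $f_j=f-tb_jk$.

For small $t>0$, these are densities satisfying (3). They satisfy (2) because $b\in L_2$. But $\sum_jb_j\int y^2f_j=-t|b|^2<0$, whereas compatibility would make this sum nonnegative. ∎

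*Proof of Theorem 3.* Each $F_j$ has a density and is carried by an open interval $O_j$, namely the projection of the convex set in (a) or the shifted interval in (b). Let $g$ be bounded and neutral, with $g_j$ compactly supported in $O_j$. Then $(f_j+tg_j)_j$ is compatible for small $t$. In case (b), this follows from Lemma A2 with small $\eta$, placing the remaining mass on the diagonal. In case (a), apply Theorem 1 with $U$ a small neighborhood of the convex hull of finitely many points of positive density.

Equip $\prod_jL^2(F_j)$ with the norm $\|h\|^2=\sum_jp_j\int h_j^2\,dF_j$. Under (4), each $h_j$ has mean zero. Under $F$, the log likelihood ratio of $F_N$ to $F$ is
$$
N^{-1/2}\sum_ih_{W_i}(Y_i(W_i))-\tfrac12\|h\|^2+o_{\mathbb P}(1); \tag{A2}
$$
see van der Vaart (1998, Lemma 25.14), applied to each arm.

Let $\mathcal H_0$ be the closed subspace of tuples with mean-zero entries and $\theta=0$. Put $m_j=\int\Psi_j\,dF_j$. The coordinates of $\theta$ are the inner products of $h$ with the coordinates of $((\Psi_j-m_j)/p_j)_j$, whose Gram matrix is $\Gamma$. So the distance from $h$ to $\mathcal H_0$ is $\Delta$.

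Let $\mathcal D$ consist of the tuples $\tilde h$ for which $\tilde h_j$ and $\tilde h_jf_j$ are bounded and compactly supported in $O_j$. This is a dense subspace. Since $\mathcal H_0$ has finite codimension, $\mathcal D\cap\mathcal H_0$ is dense in $\mathcal H_0$.

Fix $\tilde h\in\mathcal D\cap\mathcal H_0$. The tuple $(\tilde h_jf_j)_j$ is neutral. So the population $\tilde F_N$ with densities $(1+N^{-1/2}\tilde h_j)f_j$ is compatible for large $N$, and $\beta(\phi_N,\tilde F_N)\le\alpha$.

By (A2) and Le Cam's third lemma, the log likelihood ratio of $F_N$ to $\tilde F_N$ converges under $\tilde F_N$ to $\mathcal N(-v^2/2,v^2)$, where $v=\|h-\tilde h\|$. The Neyman–Pearson lemma gives $\limsup\beta(\phi_N,F_N)\le\Phi(v-z_\alpha)$. Take the infimum over $\tilde h$. ∎

*Proof of Theorem 4.*

**Validity.** By Lemma A4(i), we may work in the ideal experiment and condition on the sequence of units. By (5) and $\sum_j\tilde m_j=0$, the $J$ possible values of $Z_t$ have $\pi$-weighted mean zero under $H_{0\mathrm U}$. By Lemma A4(ii), $M_t$ is a nonnegative supermartingale. Hence $\mathbb P(M_{n'}\ge1)\le\alpha$.

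**Tracking.** Now sample from $F$. Generate each arm from an infinite independent sequence. The experiment observes the first $N_j$ terms, and T-1 reads the terms in order. Letting T-1 read beyond the $N_j$-th term makes the pairs $(V_t,y_t)$ independent and identically distributed. It changes the test only on an event of vanishing probability.

The pilot means and covariances have errors $O_{\mathbb P}(N^{-1/4})$, and $\sum_jm_j=0$ by (2). Given the pilot, the $Z_t$ are therefore independent, with
$$
\mathbb EZ_t=0,\qquad n'\,\mathbb EZ_tZ_t^{\mathsf T}=I+O_{\mathbb P}(N^{-1/4}),\qquad \mathbb E|Z_t|^4=O_{\mathbb P}(N^{-2}).
$$

The function $H$ is an indicator convolved with a Gaussian of variance at least $\omega$. It solves $\partial_\tau H=-\frac12\operatorname{tr}\nabla_s^2H$. Its derivatives of order $k$ in $s$ and $l$ in $\tau$ are bounded by $A\omega^{-k/2-l}$. Write $H_t=H(S_t,t/n')$. Taylor's theorem gives
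$$
H_t-H_{t-1}=\nabla H_{t-1}^{\mathsf T}Z_t+\tfrac12\operatorname{tr}\{\nabla^2H_{t-1}(Z_tZ_t^{\mathsf T}-I/n')\}+R_t,
$$
with $|R_t|\le A\omega^{-2}(|Z_t|^3+|Z_t|/n'+1/n'^2)$. Thus $\sum_t|R_t|=O_{\mathbb P}(\omega^{-2}N^{-1/2})$.

The conditional means of the trace terms have absolute sum $O_{\mathbb P}(\omega^{-1}N^{-1/4})$. By Doob's inequality, their centered partial sums are uniformly $O_{\mathbb P}(\omega^{-1}N^{-1/2})$.

Let $M_t'=\alpha+\sum_{s\le t}\nabla H_{s-1}^{\mathsf T}Z_s$. Since $H_0=\alpha(1-\omega)$, we have shown that
$$
\max_t|M_t'-\alpha\omega-H_t|=o_{\mathbb P}(\omega). \tag{A3}
$$
The largest increment of $M'$ is $O_{\mathbb P}(\omega^{-1/2}N^{-1/4})=o_{\mathbb P}(\omega)$. So, with probability tending to one, $M'_t\ge\alpha\omega/2$ throughout and every relative increment is at most $\pi_*$ in size. On this event $\kappa$ never truncates, and $M=M'$.

**Comparison with the Wald test.** Fix $\eta>0$. If $\rho(S_{n'})>r_\alpha+\eta$, then for large $N$,
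$$
1-H_{n'}\le\mathbb P(\omega^{1/2}|\xi|>\eta/2)=o(\omega).
$$
By (A3), the test then rejects, apart from an event of vanishing probability. If $\rho(S_{n'})<r_\alpha-\eta$, then $H_{n'}=o(1)$, and likewise the test does not reject.

It remains to compare $S_{n'}$ with $\hat S$. Consider $\sum_t\{\Psi_{V_t}(y_t)-\tilde m_{V_t}\}/\pi_{V_t}$. Replacing $\tilde m_j$ by $m_j$ changes it by a conditionally centered sum of size $O_{\mathbb P}(N^{1/4})$. Restoring the $O(N^{2/3})$ pilot and unused observations changes it by $O_{\mathbb P}(N^{1/3})$, and yields $N\sum_j\hat m_j$. Hence $S_{n'}-\hat S=o_{\mathbb P}(1)$.

Since $\hat S$ converges in law to $\xi$, letting $\eta\downarrow0$ proves agreement under $F$. Contiguity, from (A2), extends it to (4). There, Le Cam's third lemma gives $N^{1/2}\sum_j\hat m_j$ the limit $\mathcal N(a^{\mathsf T}\theta,a^{\mathsf T}\Gamma a)$ in the one-sided version. This gives the stated power. ∎

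*Proof of Theorem 5.*

**Parts (i) and (ii).** Subtracting a vector of $L$, we may assume $s=|\mu|\le A|C\mu|$. We may also assume that $s$ is positive and small. For $s=0$ the population is compatible, and for $s$ bounded below, (ii) holds with a large constant.

Put $g_j(y)=f(y-\mu_j)-f(y)$. By (6),
$$
|g_j(y)|\le As(1+|y|)^{-2-\gamma},\qquad \int|y||g_j|\le As,\qquad \int g_j=0 .
$$
Let $I_k=[-2^k,2^k]$ for $k\ge0$. Then $|\int_{I_k}y^rg_j|\le As2^{k(r-1)}$ for every $r\ge0$. For $r=0$, this follows by integrating over the complement of $I_k$. By (A1), the entries of $P_k=P_{I_k}(g1_{I_k})$ are bounded by $As4^{-k}$.

Put $G_k=g1_{I_k}-P_k$ and $G_{-1}=0$. The difference $G_k-G_{k-1}$ is supported in $I_k$ and has entries bounded by $As4^{-k}$. It is neutral, because its moments up to order $d$ vanish.

By (6), we have $\sum_kw_k1_{I_{k+1}}\le f$ for $w_k=w2^{-k(1+\gamma)}$ and some $w>0$. Lemma A2 with $\eta=1/2$ applies to the $k$-th difference, with weight $w_k$, whenever
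$$
s\le s_0\,2^{k(1-\gamma)}, \tag{A4}
$$
where $s_0>0$ is a constant.

If $\gamma\le1$ and $s\le s_0$, then (A4) holds for all $k$. Also $G_k\to g$ pointwise. Sum the measures from Lemma A2, and place the unused part of $f$ on the diagonal. The marginals are $f+g_j$, which proves (i).

If $\gamma>1$, let $k$ be the last index satisfying (A4). Summing up to $k$ shows that $f+G_k$ is compatible. Each entry of $g-G_k=g1_{I_k^c}+P_k$ has $L^1$ norm at most $As2^{-k}\le As^{\gamma/(\gamma-1)}$. The two laws of the observed data thus differ by at most $ANs^{\gamma/(\gamma-1)}$ in total variation. Proposition 2 gives (ii).

**Part (iii).** Use the pairs from T-1. For each row $c$ of $C$ or $-C$, put $X_t^c=c_{V_t}y_t/\pi_{V_t}$. Reject when
$$
\frac1{2m}\sum_c\sum_{l\ge1}2^{-l}\prod_{t=1}^n\kappa\big(1+2^{-l}N^{-1/\gamma}X_t^c\big)\ge\frac1\alpha .
$$
By Lemma A4 and Markov's inequality, this test is valid.

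For power, choose $c$ with $c\mu_N\ge|C\mu_N|/m^{1/2}$. In the ideal experiment, the $X_t^c$ are independent with mean $c\mu_N$. Integrating (6) gives $\mathbb P(|X_t^c|>x)\le Ax^{-\gamma}$, uniformly in $N$. Truncation at multiples of $N^{1/\gamma}$ then yields
$$
\sum_t(X_t^c-c\mu_N)=O_{\mathbb P}(N^{1/\gamma}),\qquad \sum_t(X_t^c)^2=O_{\mathbb P}(N^{2/\gamma}).
$$

Fix $l$. With probability at least $1-A2^{-l\gamma}$, all the terms $2^{-l}N^{-1/\gamma}|X^c_t|$ are at most $\pi_*\le 1/2$, and $\kappa$ does not truncate. On this event, $\log(1+x)\ge x-x^2$ shows that the logarithm of the product is at least
$$
2^{-l}N^{-1/\gamma}n\,c\mu_N-O_{\mathbb P}(1)\to\infty .
$$
The lower limit of the power is thus at least $1-A2^{-l\gamma}$. Let $l\to\infty$. ∎

## A3. Proofs of Other Results

*Proof of Proposition 1.* Suppose the rejection probability is $\alpha$ whenever rows $i,\ldots,N$ lie in $L$. This holds for $i=1$. Fix all rows except the $i$-th, with the later rows in $L$.

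Each assignment reveals one entry of row $i$. So the rejection probability has the form $\sum_j\varphi_j(Y_i(j))$ with bounded $\varphi_j$, and $\sum_j\varphi_j(u_j)=\alpha$ on $L$.

Take finite differences along $tv^{jk}$ for all $k\ne j$. This removes every term but the $j$-th, and shows that the $(J-1)$-th difference of $\varphi_j$ with step $t$ vanishes. Thus $l\mapsto\varphi_j(y+lt)$ is a bounded polynomial on the integers, and so is constant. As $y$ and $t$ are arbitrary, $\varphi_j$ is constant. Row $i$ may therefore be arbitrary, and induction completes the proof. ∎

*Proof of Proposition 2.* If $F$ is compatible, draw the rows from a law on $L$ with these marginals, and apply validity to each table.

The compatible populations form a convex set. It is weakly closed, because tight marginals imply tight joint laws and $L$ is closed. If $F$ is not in this set, separation gives bounded continuous $\varphi_j$ with $\sum_j\varphi_j(u_j)\le0$ on $L$ and $\sum_j\int\varphi_j\,dF_j>0$.

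Let $T$ be the sum over $j$ of the sample mean of $\varphi_j$ in arm $j$. For every null table, $T$ has mean at most zero and standard deviation at most $s_N=\sum_j\|\varphi_j\|_\infty N_j^{-1/2}$. Rejecting when $T>s_N\alpha^{-1/2}$ is valid by Chebyshev's inequality. It is consistent against $F$ by the law of large numbers. ∎

*Proof of Corollary 1.* If $L_2=\mathbb R^J$, then $C$ is separating and $d=1$. Theorem 2 and Proposition 2 settle both the spherical and the nonspherical case.

If $L_2\ne\mathbb R^J$, take $\mu=0$ without loss of generality, and choose $b\notin L_2$. Put $f_j=f-tb_jk$, with $k$ as in the proof of Theorem 2(ii) for $r\le2$. The means are equal, but the vector of second moments lies outside $L_2$. The population is incompatible, and Proposition 2 applies. ∎

*Proof of Proposition 3.* (i) The orthogonal projection onto $L$ has constant diagonal $1-m/J>0$. A multiple of it is the required correlation matrix.

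(ii) The contrast $c$ is separating, and $\dim L=J-1$. If $L_2=L$, then $L_r=L$ for all $r\geq1$, contradicting $L_{J-1}=\mathbb R^J$. So $L_2=\mathbb R^J$.

Suppose $c$ has two coefficients of each sign but is not spherical. Take $b$ from Lemma A3. The form $\sum_jb_ju_j^2$ is minimized over $L$ at $1_J$, so $b\perp L$. Hence $b$ is a nonzero multiple of $c$. But $L$ contains a nonzero vector supported on two positive coordinates of $c$, and another supported on two negative ones. The form takes both signs, a contradiction.

Otherwise, changing sign if necessary, only one coefficient $c_j$ is negative. On $L$,
$$
\sum_kc_ku_k^2=\sum_{k\ne j}c_k(u_k-u_j)^2,
$$
which is nonnegative and not identically zero. Its expectation is positive under every centered Gaussian with support $L$. Unit variances would make that expectation $\sum_kc_k=0$. So $c$ is not spherical. ∎
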